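# Decidable and Undecidable Cases of Equivalence Checking for Probabilistic Temporal-Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deciding whether two finite partially observed Markov chains with rational probabilities satisfy the same formulas of CTL\*KP, a logic of time, knowledge and probability, or of its branching fragment CTLPK. Under the clock semantics the problem is PSPACE-complete for both logics. Under synchronous perfect recall with one agent it is Ackermann-complete, although model checking is undecidable in that setting. With perfect recall and two agents it is undecidable, even if one agent sees everything that the other sees. If the second agent is blind, the problem is Ackermann-complete for CTL\*KP but undecidable for the weaker logic CTLPK. The last proof also shows that it is undecidable whether two hidden Markov experiments are Blackwell equivalent at every horizon.

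## 1 Introduction

*Equivalence checking* asks whether two models satisfy the same formulas of a logic. A positive answer allows one to replace a system by a smaller one, or a protocol by its idealization, without verifying any specification again. For finite transition systems and labelled Markov chains, the standard branching logics characterize bisimilarity [8, 15], which is decidable in polynomial time.

Van der Meyden and Patra [16] study a logic CTL\*KP that also describes the knowledge and subjective probabilities of agents who partially observe a Markov chain. For agents with perfect recall, they show that model checking is undecidable already for one agent and formulas $EF(\Pr_i(p)>c)$. For agents who know only the time and their current observation, they show that it is at least as hard as the Skolem and positivity problems for linear recurrences.

Equivalence checking for this logic appears not to have been considered. The closest work treats trace equivalence of probabilistic automata [23], belief bisimulation for hidden Markov models [13], and bisimulation on distributions [9]. Those equivalences match observations by name and are decided by linear algebra. A formula of CTL\*KP detects an observation only through its effect on beliefs. Which observations should be matched therefore depends on the beliefs at which they are made, and there can be infinitely many of these.

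We determine the complexity of equivalence checking for CTL\*KP and its branching fragment CTLPK, for finite models with rational probabilities, as follows.

| Semantics and agents | CTLPK | CTL\*KP |
|---|---|---|
| Clock, one or more agents | PSPACE-complete | PSPACE-complete |
| Perfect recall, one agent | Ackermann-complete | Ackermann-complete |
| Perfect recall, one agent and a blind agent | $\Pi^0_1$-complete | Ackermann-complete |
| Perfect recall, two agents | $\Pi^0_1$-complete | $\Pi^0_1$-complete |

Thus, for one agent with perfect recall, one can decide whether two models have the same theory, although one cannot decide which formulas belong to it. The third row shows that weakening the logic can make equivalence undecidable.

Section 2 recalls the models and logics, and Section 3 characterizes equivalence by bisimulations. Section 4 proves the results in the table. The lower bounds hide a bit in the parity of a sequence of coin tosses. The algorithm for perfect recall uses a connectedness argument to bound the number of different futures among equivalent beliefs. The algorithm for the clock semantics finds an exponential horizon beyond which zeros of linear recurrences no longer matter. Section 5 concludes. We discuss the sources of particular techniques alongside the proofs.

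## 2 Probabilistic Knowledge

We use the definitions of [16], stated directly in terms of paths.

### 2.1 Partially Observed Markov Chains

A *model* is a tuple $M=(S,PI,P,(O_i)_i,\pi)$. Here $S$ is a finite set of states, $PI$ is a rational initial distribution, and $P$ is a rational stochastic matrix. Agent $i$ observes $O_i(s)$ in state $s$, and $\pi(s)$ is the set of propositions true at $s$. An agent is *blind* if its observation function is constant. We write $\bot$ for such an agent.

A *history* at time $m$ is a path $h=s_0\ldots s_m$ of positive probability, and $H_m$ is the set of these. A *run* is an infinite path $r$ all of whose prefixes $r[0..m]$ are histories. Runs carry the usual probability measure.

The *information set* $I_i(h)\subseteq H_m$ depends on the semantics. Under *synchronous perfect recall* it consists of the histories that give agent $i$ the same sequence of observations as $h$. Under the *clock semantics* it consists of those that give the same last observation.

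### 2.2 Probabilistic Temporal-Epistemic Logic

The formulas of CTL\*KP are
$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid A\phi\mid X\phi\mid\phi U\phi\mid K_i\phi\mid f(t_1,\ldots,t_k)\bowtie c .$$
Each term $t_j$ has the form $\Pr_i(\phi)$ or $\mathrm{Prior}_i(\phi)$, the polynomial $f$ and the constant $c$ are rational, and $\bowtie$ is one of $<,\le,=,\ge,>$.

Formulas are evaluated at pairs $(r,m)$. Propositions, Boolean connectives, $X$ and $U$ have their usual meanings. Put $h=r[0..m]$.

- $A\phi$ holds if $\phi$ holds at $(r',m)$ for every run $r'$ extending $h$.
- $K_i\phi$ holds if $\phi$ holds at $(r',m)$ whenever $r'[0..m]\in I_i(h)$.
- $\Pr_i(\phi)$ is the probability that $\phi$ holds at $(r',m)$, given that $r'[0..m]\in I_i(h)$.
- $\mathrm{Prior}_i(\phi)$ is the value of $\Pr_i(\phi)$ at $(r,0)$.

We write $E$ for $\neg A\neg$, and $M\models\phi$ if $\phi$ holds at $(r,0)$ for all runs $r$.

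A *state formula* is a Boolean combination of propositions, comparisons, and formulas $A\phi$ and $K_i\phi$. Its truth depends only on $h$. The fragment CTLPK allows $X$ and $U$ only directly under $A$ or $E$, so all its formulas are state formulas.

Fix one of the two logics and one of the two semantics. Models $M,M'$ with the same agents and propositions are *equivalent* if $M\models\phi\Leftrightarrow M'\models\phi$ for all $\phi$. The finite set of propositions is part of the input, and probabilities are written in binary.

### 2.3 Discussion

For model checking one may assume, as in [16], that propositions name the observations. For equivalence this assumption would change the question. Showing an agent an independent coin toss, for example, changes its observations but leaves the theory of the model unchanged.

One motivation for the logic in [16] is secrecy: an adversary's observations should not alter its probability for a secret. Equivalence expresses a related requirement that does not single out a secret. If $M'$ is obtained from $M$ by withholding a signal from the adversary, then equivalence says that the signal affects no expressible property. This includes the adversary's beliefs about the beliefs of others. Theorem 3(a) concerns pairs of this form.

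## 3 Relating Equivalence to Bisimulation

Let $M\oplus M'$ be the disjoint union, with initial weight $1/2$ on each side. Every agent, including a blind one, additionally observes the side. Formulas keep their truth values in the union.

Let $R=(R_m)_{m\ge0}$ be a sequence of equivalence relations on the sets $H_m$ of the union. The *class sequence* of a run $r$ from time $m$ lists the classes of $r[0..m],r[0..m+1],\ldots$. For nonempty $I\subseteq H_m$, let $\Lambda_R(I)$ be the law of this sequence given $r[0..m]\in I$.

We call $R$ a *path bisimulation* if $h\,R_m\,h'$ implies the following, for every agent $i$.

- **(B1)** The last states of $h$ and $h'$ satisfy the same propositions.
- **(B2)** The one-step extensions of $h$ and of $h'$ meet the same $R_{m+1}$-classes.
- **(B3)** $\Lambda_R(I_i(h))=\Lambda_R(I_i(h'))$.
- **(B4)** $\Lambda_R(I_i(h[0]))=\Lambda_R(I_i(h'[0]))$.

A *state bisimulation* is defined in the same way, except that $\Lambda_R(I)$ is the law of the first class only. Every path bisimulation is a state bisimulation. We say that $R$ *connects* $M$ and $M'$ if every $R_0$-class meets both sides.

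The next result adapts the arguments of [8, 15].

**Proposition 1.** *Under either semantics, the following are equivalent for CTL\*KP.*

1. *$M$ and $M'$ are equivalent.*
2. *They satisfy the same formulas without $U$.*
3. *A path bisimulation connects them.*

*The same holds for CTLPK and state bisimulations. In all cases, equivalence checking is in $\Pi^0_1$.*

**Proof:** Clearly (1) implies (2). Assume (2), and relate two histories in $H_m$ if they satisfy the same $U$-free state formulas of the logic. As $H_m$ is finite, each class $C$ is defined within $H_m$ by one such formula $\chi_C$.

Condition (B1) is immediate, and the formulas $EX\chi_C$ give (B2). The terms $\Pr_i(\bigwedge_{j\le k}X^j\chi_{C_j})$ have rational values, which comparisons can specify. This gives (B3), with only $k=0$ needed for CTLPK. The corresponding prior terms give (B4). Applying (2) to the formulas $\neg\chi_C$ shows that $R$ connects the models.

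Assume (3). We show by induction that state formulas are constant on classes. If this holds for the maximal state subformulas of $\phi$, then the truth of $\phi$ at $(r,m)$ is a measurable function of the class sequence from $m$.

By (B2), related histories extend to the same class sequences, which handles $A\phi$. Conditions (B3) and (B4) handle comparisons. In CTLPK the argument of a probability term is a state formula, so the law of the first class suffices. Finally, $K_i\phi$ is equivalent to $\Pr_i(A\phi)=1$, because histories have positive probability. This completes the induction. Since $M\models\phi$ means that $A\phi$ holds at all initial histories of $M$, we obtain (1).

The truth of a $U$-free formula can be computed from a bounded unfolding of the model. Hence (2) is a $\Pi^0_1$ condition. ∎

## 4 Complexity and Undecidability Results

### 4.1 Background

For an increasing function $f$ with $f(t)>t$, put
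$$f_0=f,\qquad f_{e+1}(t)=f_e^{\,t+1}(t),$$
where superscripts denote iteration. Starting from $F(t)=t+1$, this gives the Ackermann function $\mathrm{Ack}(t)=F_t(t)$. The class *Ackermann* consists of the problems decidable in time $\mathrm{Ack}(g(t))$ for some primitive recursive $g$. Hardness refers to primitive recursive reductions [20].

A *counter machine* has finitely many locations, including distinct initial and final locations $q_0,q_f$. Each transition increments, decrements, resets or zero-tests one counter. A decrement is allowed only when the counter is positive, and a zero test only when it is zero. A *computation* is a path of allowed steps from $q_0$ to $q_f$, starting with all counters zero. By adding increment loops at dead ends, we assume that every location has an outgoing transition.

A *unary alternating automaton* has a finite set $Q$ of states and an initial state. Each $q\in Q$ has a truth value $\mathrm{Acc}(q,0)$ and a positive Boolean formula $f_q$ over $Q$. Put $\mathrm{Acc}(q,k+1)=f_q(\mathrm{Acc}(\cdot,k))$. The automaton is *nonempty* if $\mathrm{Acc}(q,k)$ holds for the initial state $q$ and some $k$.

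**Theorem 2.**

- *(a) ([17]) Existence of a computation is $\Sigma^0_1$-complete for two-counter machines without resets.*
- *(b) ([21, 20]) It is Ackermann-hard for machines without zero tests, with the number of counters part of the input.*
- *(c) ([10, 12]) Nonemptiness of unary alternating automata is PSPACE-complete.*

We also use the following facts about semialgebraic sets [2, 5], which we represent by first-order formulas over the ordered field of reals.

- Quantifier elimination and cylindrical decomposition take elementary time.
- The cells of the decomposition can be taken to be connected analytic manifolds. Their Zariski closures are therefore irreducible.
- A nonempty fibre of a cell over its initial coordinates is again a cell.
- Semialgebraic maps do not increase dimension, and Zariski closure preserves it.

### 4.2 Perfect Recall Semantics with Two Agents

**Theorem 3.** *Under synchronous perfect recall, equivalence checking is $\Pi^0_1$-complete in each of the following cases.*

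- *(a) The logic is CTL\*KP or CTLPK, there are two agents, and $O_2$ is a function of $O_1$. This holds even when the models differ only in $O_2$.*
- *(b) The logic is CTLPK, and the agents are $1$ and $\bot$.*

We first describe how to store integers in the beliefs of agent 1. A *program* $T$ consists of:

- a finite labelled Markov chain of *control states*, with rational transition matrix $Q$ and a single initial state $c_0$;
- a row vector $y_0\in\mathbb Z^d$, where $d\ge2$, and a matrix $B_c\in\mathbb Z^{d\times d}$ for each control state $c$;
- a set of unlabelled control states called *probes*, each of which moves with probability 1 to an unlabelled absorbing *sink* that is not a probe.

The *registers* after a control path $\tau=c_0\ldots c_m$ are $y_\tau=y_0B_{c_1}\cdots B_{c_m}$. If $c_m$ is a probe, the *reading* is $y_\tau(1)$.

Let the integer $\beta$ exceed the absolute values of all entries of $y_0$ and the $B_c$, and put $\kappa=1/(d\beta)$. The model $M(T)$ has states $(c,k,\sigma)$, with $1\le k\le d$ and $\sigma=\pm1$, and
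$$PI(c_0,k,\sigma)=\frac{1+\sigma\kappa y_0(k)}{2d},\qquad
P\big((c,k,\sigma),(c',k',\sigma')\big)=Q(c,c')\,\frac{1+\sigma\sigma'B_{c'}(k,k')/\beta}{2d}.$$
Agent 1 observes $c$, and the state inherits the labels of $c$. A further proposition $p$ holds exactly when $c$ is a probe and $(k,\sigma)=(1,+1)$.

**Lemma 4.** *In $M(T)$ the control state evolves according to $Q$, whatever the hidden pair $(k,\sigma)$ is, and every hidden pair is possible at each step. Given a control path $\tau$ ending in a probe at time $m$, the probability of $p$ is*
$$\frac{1+\kappa^{m+1}y_\tau(1)}{2d}\in(0,1/d).$$
*Hence the formula $\mathit{zero}:=\big(\Pr_1(p)=1/(2d)\big)$ holds exactly at probes with reading $0$.*

**Proof:** The first statement follows from the definition of $P$ and the choice of $\beta$. For any vector $y$,
$$\sum_{k,\sigma}\frac{1+\sigma y(k)}{2d}\cdot\frac{1+\sigma\sigma'B_c(k,k')/\beta}{2d}=\frac{1+\sigma'\kappa\,(yB_c)(k')}{2d}.$$
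By induction, the hidden pair after $\tau$ has distribution $(1+\sigma\kappa^{m+1}y_\tau(k))/(2d)$. The two values for $k=1$ are positive and sum to $1/d$. Away from probes, $\Pr_1(p)=0$. ∎

This is a variant of the classical embedding of integer matrices in stochastic ones [22].

Next, let $w=\delta_1\ldots\delta_\ell$ be any path from $q_0$ in a counter machine. Execute it on integer counters, performing all decrements and treating zero tests as resets. If $\delta_j$ is a decrement, let the *guard* $a_j$ be the value of its counter just before step $j$. Otherwise let $a_j=1$. Let $L$ be the sum of the values removed at zero tests along the whole of $w$, and put
$$g_j=a_j^2(L-j)^2\qquad(1\le j\le\ell).$$

**Lemma 5.** *A path from $q_0$ to $q_f$ is a computation if and only if all $g_j$ are positive. In a machine without zero tests, it is a computation if and only if all $a_j$ are nonzero.*

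**Proof:** In a computation, $a_j\ge1$ and $L=0$. Conversely, suppose that no guard is zero. Then the counters stay nonnegative and all decrements are allowed, which proves the second statement. Moreover $0\le L\le\ell$, since at most $\ell$ units are ever added. If all $g_j$ are positive, then $L\notin\{1,\ldots,\ell\}$. So $L=0$, and all zero tests are allowed. ∎

**Proof of Theorem 3:** Membership in $\Pi^0_1$ is Proposition 1. Given a machine as in Theorem 2(a), we construct models that are equivalent exactly when it has no computation.

*The program.* At each step, the program chooses uniformly a transition $\delta$ from the current location and tosses a fair coin $\varepsilon\in\{0,1\}$. It moves to a control state $(\delta,\varepsilon,b)$, where $b$ is the parity of the coins so far. This state is labelled only by a proposition $\delta$. One step after first reaching $q_f$, the program enters a probe. Given the path $w$, the coins are independent and uniform.

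The registers make available the number
$$V=\sum_{j=1}^{\ell}\varepsilon_jg_j=L^2\Sigma_0-2L\Sigma_1+\Sigma_2,\qquad\text{where }\Sigma_k=\sum_j\varepsilon_ja_j^2j^k .$$
To see that linear updates suffice, let $z$ consist of the two counters, the running value of $L$, and the step number. Each step changes $z$ affinely and adds to $\Sigma_k$ a polynomial in $z$ of degree at most 4. Take as registers the monomials in $z$ of degree at most 6, and the products of $\Sigma_0,\Sigma_1,\Sigma_2$ with the monomials of degree at most 2. These are updated linearly, and $V$ is a linear combination of them. One more register holds the reading.

For a path $w$ ending at $q_f$, Lemma 5 gives two alternatives.

- **(I)** If $w$ is not a computation, some $g_j$ is zero. Flipping $\varepsilon_j$ changes $b$ and preserves $V$. So $V$ and $b$ are independent given $w$.
- **(II)** If $w$ is a computation, then $V=0$ exactly when all coins are $0$. In particular, $V=0$ implies $b=0$.

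*The relation.* In both parts we use the following classes of histories at each time, disregarding the side of the union. Before the probe, a class is determined by the control path. At the probe, it is determined by $w$, the reading and the truth value of $p$. All histories in the sink form one class.

*Part (a).* There are two probes, one for each parity $b$, and both have reading $V$. Agent 2 observes only $\delta$ at $(\delta,\varepsilon,b)$, and it recognizes the initial control state, the probes and the sink. In $M$ it distinguishes the two probes, and in $M'$ it does not.

Suppose there is no computation. We check that the relation is a path bisimulation. Conditions (B1) and (B2) follow from Lemma 4. Before the probe, the two models have the same information sets and the same laws of class sequences. This gives (B3) there, and also (B4). In the sink, (B3) is trivial.

At the probe all later classes are fixed, so only the law of the current class matters. For agent 1, this law is determined by $w$ and $V$, by Lemma 4. Agent 2 conditions on $w$ in $M'$, and on $w$ and $b$ in $M$. By (I), all these conditions give the same law of $V$, and hence of the class. So the models are CTL\*KP-equivalent.

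Suppose instead that $\delta_1\ldots\delta_\ell$ is a shortest computation. Consider the CTLPK formula
$$EX\Big(\delta_1\wedge EX\big(\delta_2\wedge\cdots EX(\delta_\ell\wedge EX({\Pr}_2(\mathit{zero})=0))\cdots\big)\Big).$$
By (II) it holds in $M$, as witnessed by any coins of odd parity. It fails in $M'$, where the probability in question is $2^{-\ell}$.

*Part (b).* Now one probe has reading $V$ and the other has reading $1$. For $e\in\{0,1\}$, the program $T_e$ enters the first probe with probability $2/3$ if $b=e$, and with probability $1/3$ otherwise. The two programs agree in all other respects.

For a path $w$ that is not a computation, the flip in (I) shows that the reading has the same law given $w$ in $T_0$ and $T_1$.

If there is no computation, every class therefore has the same probability in $M(T_0)$ and $M(T_1)$. This is the state version of (B3) for $\bot$. For agent 1, the current class is known except at a probe, where Lemma 4 applies. The models have the same transition graph, so (B1) and (B2) hold as before. There is only one class at time 0, which gives (B4). Hence the models are CTLPK-equivalent.

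If a shortest computation has length $\ell$, then by (I) and (II) the probabilities of $\mathit{zero}$ at time $\ell+1$ differ by
$$\tfrac13\,2^{-\ell}\sum_w\Pr(w)>0,$$
where the sum ranges over computations of length $\ell$. A formula $(AX)^{\ell+1}(\Pr_\bot(\mathit{zero})=c)$ separates the models. ∎

Part (b) has a consequence that does not mention the logic. A *hidden Markov experiment* is a pair of finite rational hidden Markov models, indexed by an unknown $\theta\in\{0,1\}$. At horizon $m$ one sees the observations up to time $m$. Two experiments are *Blackwell equivalent* at that horizon if each can be simulated from the other by randomized postprocessing. This holds if and only if the posterior probability of $\theta=1$, under the uniform prior, has the same law in both [4].

**Corollary 6.** *It is undecidable whether two hidden Markov experiments are Blackwell equivalent at every horizon.*

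**Proof:** For $e=0,1$, run $M(T_e)$ and show the control states. At the probe, also show the sum modulo 2 of $\theta$ and the truth value of $p$. The posterior is $1/2$ before the probe. From then on it is $\gamma$ or $1-\gamma$ with equal probability, where $\gamma<1/2$ is the number in Lemma 4.

If there is no computation, the time and reading of the probe have the same joint law in both programs, so the posterior laws agree at every horizon. If a shortest computation has length $\ell$, the laws at horizon $\ell+1$ give different masses to $1/(2d)$. ∎

Kiefer [14] proved that comparing the total variation distance of two hidden Markov models with a threshold is undecidable. Corollary 6 involves only equalities between distributions.

### 4.3 Perfect Recall Semantics with One Observer

**Theorem 7.** *Under synchronous perfect recall with one agent, equivalence checking is Ackermann-complete for both CTL\*KP and CTLPK. For CTL\*KP this remains true when a blind agent is added.*

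The algorithm refines an equivalence relation on the space of all beliefs. Let $S$ be the state set of $M\oplus M'$, and let $n=|S|$.

A *configuration* is a pair $(s,x)$, where $x$ is a real probability vector on $S$ with $x(s)>0$. Configurations form a Markov chain: $(s,x)$ moves with probability $P(s,t)$ to $(t,x^t)$, where $x^t$ is $xP$ conditioned on the observation $O_1(t)$.

The configuration of a history $h$ consists of its last state and the distribution $x$ of the last state given $I_1(h)$. By Bayes' rule, the configurations along a run follow the chain just defined. Given $I_1(h)$, the current configuration is $(u,x)$ with probability $x(u)$.

Embed the set $\mathcal C$ of configurations in $\mathbb R^{n+1}$, using one integer coordinate to encode $s$ and the support of $x$. A *piece* is the part of $\mathcal C$ on which this coordinate has a given value. Following a fixed path of states maps a piece into a piece, by a rational map without poles.

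Call a subset of $\mathcal C^k$ *closed* if it is the intersection of $\mathcal C^k$ with a real algebraic set. Such a set is also closed in the Euclidean topology of $\mathcal C^k$.

Let $R$ be an equivalence relation on $\mathcal C$. Write $\lambda_j(c)$ for the law of the $R$-classes of the first $j+1$ configurations of the chain started at $c$. Let $R^{[j]}$ relate $(s,x)$ and $(s',x')$ if they are $R$-related, their successors meet the same $R$-classes, and
$$\sum_ux(u)\lambda_j(u,x)=\sum_ux'(u)\lambda_j(u,x').\tag{1}$$
Call $R$ *stable* if the successors of any two related configurations meet the same classes.

**Lemma 8.** *If $R$ is closed, then so is $R^{[j]}$. So also, for all $\nu$ and $k$, is the set of tuples $(c_1,\ldots,c_\nu)$ for which $\lambda_j(c_1),\ldots,\lambda_j(c_\nu)$ have rank at most $k$. Formulas for these sets can be computed in elementary time.*

**Proof:** It suffices to work on one product of pieces. Each condition involves a finite list of configurations, namely those reached in at most $j+1$ steps from the configurations that it mentions. The list is indexed by starting points and paths, and its entries are rational functions of the arguments.

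For a partition $\Pi$ of the index set, let $A_\Pi$ be the set of arguments at which entries in the same block are $R$-related. This set is closed. Let $B_\Pi$ be the set of arguments that satisfy the condition when the blocks of $\Pi$ are used in place of the $R$-classes. Path probabilities are constants, so $B_\Pi$ is empty or is defined by linear equations.

Merging blocks preserves equalities of sets and of laws, and cannot increase rank. So the condition holds on each $A_\Pi\cap B_\Pi$. Conversely, an argument that satisfies the condition lies in $A_\Pi\cap B_\Pi$ for the partition induced by $R$. The required set is thus the finite union $\bigcup_\Pi(A_\Pi\cap B_\Pi)$. ∎

Equation (1) must be checked for all $j$, and the number of beliefs that it involves grows with $j$. The next lemma shows that boundedly many representatives of each class suffice.

**Lemma 9.** *Let $R$ be closed and stable. In elementary time one can compute a number $\nu$ and semialgebraic maps $\gamma_1,\ldots,\gamma_\nu:\mathcal C\to\mathcal C$ with the following property. Whenever $c\,R\,c'$, there is an $l$ such that $\lambda_j(c')=\lambda_j(\gamma_l(c))$ for all $j$.*

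**Proof:** Take a cylindrical decomposition of $R\subseteq\mathcal C^2$ into $\nu$ cells. Their fibres over $c$ partition the class of $c$ into connected sets. Define a point $\gamma_l(c)$ of the $l$th fibre by choosing each coordinate in turn as the midpoint of its possible values. If the fibre is empty, put $\gamma_l(c)=c$.

Let $Y$ be one of these fibres. Being connected, it lies in one piece, say with state $s$. Fix a path of $j$ steps from $s$. Following this path defines a continuous map $f:Y\to\mathcal C$.

By stability, every point of $f(Y)$ is related to one of the finitely many configurations reachable from $c$ in $j$ steps. Thus the connected set $f(Y)$ is covered by finitely many disjoint closed classes, and so lies in one of them.

The sequence of classes along each path is therefore constant on $Y$. So is the probability of the path. Hence every $\lambda_j$ is constant on $Y$. ∎

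To bound the number of refinement steps we count irreducible components by dimension, as in [19, 3].

**Lemma 10.** *Let $Y_0\supsetneq\cdots\supsetneq Y_{\ell-1}$ be semialgebraic sets of dimension less than $e$, each the intersection of $Y_0$ with an algebraic set. Let $f$ be increasing with $f(t)>t$. If each $Y_j$ is a union of at most $f^j(t)$ cells, then $f^\ell(t)\le f_e(t)$.*

**Proof:** The Zariski closures of the $Y_j$ strictly decrease. List the numbers of their irreducible components in dimensions $e-1,\ldots,0$. The $j$th list has entries at most $f^j(t)$.

At each step, consider the largest dimension in which a component disappears. Every new component is a proper algebraic subset of one that disappears, so it has smaller dimension. Hence the lists decrease lexicographically.

The bound holds for any such sequence of lists, by induction on $e$. For $e=0$ there is at most one list. In the inductive step, the first entry takes at most $t+1$ values. Applying the inductive hypothesis successively to the blocks on which it is constant gives $f^\ell(t)\le f_{e-1}^{\,t+1}(t)$. ∎

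**Lemma 11.** *Let $R$ be closed and stable. Let $Z_j$ be the space of finitely supported functions $z:\mathcal C\to\mathbb R$ with $\sum_cz(c)\lambda_j(c)=0$. One can compute a number $j(R)$ such that $Z_j=Z_{j(R)}$ for all $j\ge j(R)$. Moreover $j(R)\le\eta_{n+1}(\eta(t))$, where $t$ is the total size of the models and the formula for $R$, and $\eta$ is a fixed elementary function.*

**Proof:** We have $Z_{j+1}\subseteq Z_j$. Also, $z\in Z_{j+1}$ if and only if, for each class $C$, the image of $z|_C$ under one step of the chain lies in $Z_j$. So once $Z_j=Z_{j+1}$, the sequence is constant.

With the maps of Lemma 9, let
$$\Gamma=\{(\gamma_1(c),\ldots,\gamma_\nu(c)):c\in\mathcal C\}.$$
This set has dimension at most $n$, however large $\nu$ is. Let $Y_j\subseteq\Gamma\times\{0,\ldots,\nu\}$ consist of the pairs $((c_1,\ldots,c_\nu),k)$ such that $\lambda_j(c_1),\ldots,\lambda_j(c_\nu)$ have rank at most $k$. These sets decrease with $j$.

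By Lemma 8, each $Y_j$ is the intersection of $Y_0$ with an algebraic set. It has at most $\eta(t+j)\le\eta^j(\eta(t))$ cells, for a suitable elementary $\eta$. Lemma 10 gives a $j\le\eta_{n+1}(\eta(t))$ with $Y_j=Y_{j+1}$. We find the first such $j$ by quantifier elimination and call it $j(R)$.

It remains to show that $Z_j\subseteq Z_{j+1}$ for this $j$. Let $z\in Z_j$. Laws starting in different classes have disjoint supports, so we may assume that $z$ is supported in the class of one configuration $c$. By Lemma 9 we may move its weights to $\gamma_1(c),\ldots,\gamma_\nu(c)$. For this tuple, the linear relations among the $\lambda_{j+1}$ form a subspace of those among the $\lambda_j$. The ranks agree, so the two spaces are equal. Hence $z\in Z_{j+1}$. ∎

**Proof of Theorem 7:** *The algorithm.* Start with the closed relation that identifies configurations whose states satisfy the same propositions. For CTL\*KP, replace $R$ by $R^{[0]}$ if it is not stable, and by $R^{[j(R)]}$ if it is. For CTLPK, always use $R^{[0]}$. Stop when the relation does not change.

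By Lemmas 8 and 11, there is an absolute constant $a$ such that a round on input of size $t$ has running time, output size and number of output cells at most $\eta_{n+a}(t)$. The relations form a decreasing chain of closed sets of dimension at most $2n$. Lemma 10, with $f=\eta_{n+a}$, shows that the algorithm stops within time $\eta_{3n+O(1)}(t)$. Since $\eta$ is elementary, this is at most $F_{3n+O(1)}(t)$, an Ackermannian bound.

*Correctness.* Let $\widehat R$ relate histories of equal length whose configurations are related by the final $R$. It satisfies (B1) and (B2). It satisfies (B3) by equation (1) and, for CTL\*KP, Lemma 11.

Every bisimulation is contained in $\widehat R$, by induction on the rounds. Indeed, if a bisimulation refines the current relation, then the equalities in (B2) and (B3) pass to the coarser classes. So it also refines the next relation.

To obtain (B4), tag each history $h$ with $\Lambda_{\widehat R}(I_1(h[0]))$ and split the classes according to the tags. Extending a history preserves its tag, and by perfect recall the tag is constant on each information set. Hence (B1)–(B3) survive and (B4) holds. By (B3), no class at time 0 is split. So the models are equivalent exactly when $\widehat R$ connects them, which is a finite check.

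For CTL\*KP with a blind agent, we also require that the $\widehat R$-class sequence from time 0 have the same law in $M$ and $M'$. This is necessary, by (B3) for $\bot$ at time 0. It is sufficient because the tagged class sequence from any time is a function of the untagged sequence from time 0, which gives (B3) and (B4) for $\bot$. By Lemma 11, it is enough to compare the laws of the first $j(R)+1$ classes.

*Hardness.* Take a machine as in Theorem 2(b). We define a program with control states $(q,b)$ and $(\delta,\varepsilon,b)$, one probe and the sink.

From $(q,b)$ it chooses uniformly a transition $\delta$ out of $q$ and a coin $\varepsilon$, and moves to $(\delta,\varepsilon,b\oplus\varepsilon)$. On this move it sets the first register to $\varepsilon$ times the guard of $\delta$, and executes $\delta$ on integer counters. With a register for the constant 1, these updates are linear. It then moves with equal probability to the probe or to $(q',b\oplus\varepsilon)$, where $q'$ is the target of $\delta$.

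The states $(\delta,\varepsilon,b)$ are labelled $\delta$, the state $(q_f,0)$ is labelled $\mathit{goal}$, and there are no other labels. Let $T_b$ be this program started at $(q_0,b)$.

Suppose there is no computation. Map each control path of $T_0$ to the path of $T_1$ that makes the same choices, except that the coin is flipped at the first step with guard zero, if there is one. Guards do not depend on coins, so this is an isomorphism between the trees of control paths. It preserves probabilities and readings. It also preserves labels: by Lemma 5 a zero guard occurs before $q_f$ is reached, and from then on the two bits agree.

Relate two histories if their control paths are equal or correspond, and they agree on $p$. A run meets at most one probe, so Lemma 4 shows that corresponding information sets give the same law to class sequences. This holds for both agent 1 and $\bot$. The relation is therefore a path bisimulation connecting $M(T_0)$ and $M(T_1)$.

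Suppose instead that $\delta_1\ldots\delta_\ell$ is a computation. Put
$$\psi_\ell=\mathit{goal},\qquad \psi_{j-1}=EX(\delta_j\wedge EX\,\mathit{zero}\wedge EX\psi_j).$$
All guards along the computation are nonzero, so the conjuncts $EX\,\mathit{zero}$ force every coin to be $0$. Hence the CTLPK formula $\psi_0$ holds in $M(T_0)$ and fails in $M(T_1)$. ∎

Detecting the illegal steps of a reset machine by vanishing guards follows the lower bound for polynomial automata in [3]. Splitting a bit with a coin is a form of the gate used to prove P-hardness of bisimilarity [1, 6].

The two reductions differ in when a coin loses its effect. In Theorem 7 this is settled when the coin is tossed. In Theorem 3 it depends on the final value of $L$, and detecting it requires a second agent who has not seen the coins.

### 4.4 Clock Semantics

Under the clock semantics, two observations may give the same beliefs at an isolated time, because a linear recurrence happens to vanish there. Such coincidences can affect equivalence. We show that only those up to an exponential horizon matter.

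**Theorem 12.** *Under the clock semantics, equivalence checking is PSPACE-complete for both CTL\*KP and CTLPK. The upper bound allows the number of agents to be part of the input, and the lower bound holds for one agent.*

In $M\oplus M'$, replace each state by a pair that also records the initial state, without changing what is observed. Let $n$ be the resulting number of states. Let $x_m$ be the distribution at time $m$, and $S_m$ its support.

By induction on formulas, the truth of a state formula now depends only on the time and the last state. So the bisimulation constructed in Proposition 1 is given by equivalence relations on the sets $S_m$.

To handle (B4), we try every choice of equivalence relations $\simeq_i$ on the initial observations of the agents. The *colour* of a state consists of its propositions and the $\simeq_i$-classes of its initial observations. We will compute the coarsest sequence $R$ that respects colours and satisfies (B2) and (B3). We *accept* if $R$ connects the models and, for every $i$, any two $\simeq_i$-related initial observations give the same law $\Lambda_R$.

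If some choice is accepted, then $R$ is a connecting bisimulation. Conversely, given a connecting bisimulation, let $\simeq_i$ be equality of its laws at time 0. The bisimulation respects colours by (B1) and (B4), so it refines $R$. The acceptance conditions then pass to $R$.

A *frame* at time $m$ is a pair $(R,W)$, with $R$ an equivalence relation on $S_m$ and $W$ a subspace of $\mathbb Q^{S_m}$. Write $(R,W)\sqsubseteq(R',W')$ if $R\supseteq R'$ and $W\subseteq W'$. There is a least frame $\mathbf 0$, and strictly increasing chains have fewer than $2n$ steps.

For a frame $(R',W')$ at time $m+1$, let $\Phi_m(R',W')$ be the least frame $(R,W)$ at time $m$ with the following properties.

1. Related states have the same colour, and their successors meet the same $R'$-classes.
2. $W$ contains the constant functions and is closed under multiplication by the indicators of the $R$-classes. For CTL\*KP, it also contains $PW'$.
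3. If $s\,R\,s'$, $o=O_i(s)$ and $o'=O_i(s')$, then for all $w\in W$,
$$\langle x_m,1_{o'}\rangle\langle x_m,1_ow\rangle-\langle x_m,1_o\rangle\langle x_m,1_{o'}w\rangle=0.\tag{2}$$

Here $1_o$ is the indicator of $O_i^{-1}(o)$. Equation (2) says that $w$ has the same conditional expectation given $o$ as given $o'$.

This least frame exists and is found by refinement. Start with the coarsest $R$ satisfying condition 1. Form the least $W$ satisfying condition 2, split $R$ using (2) on a basis of $W$, and repeat. Every frame satisfying the three conditions lies above every stage.

The procedure takes polynomially many arithmetic operations. Apart from the support, it uses $x_m$ only in the zero tests (2). The map $\Phi_m$ is monotone.

For $N\ge m$, put $\mathcal F_m^N=\Phi_m\cdots\Phi_{N-1}(\mathbf 0)$. These frames increase with $N$, so they reach a limit $\mathcal F_m$. The limits satisfy $\mathcal F_m=\Phi_m(\mathcal F_{m+1})$.

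**Lemma 13.** *The relations in the frames $\mathcal F_m$ form the coarsest colour-respecting sequence satisfying (B2) and (B3). Acceptance can be checked from $\mathcal F_0$ using tests of the form (2).*

**Proof:** For any sequence of relations, the *cylinder functions* at time $m$ are
$$s\mapsto\Pr(s_m\in C_0,\ldots,s_{m+k}\in C_k\mid s_m=s),$$
where the $C_j$ are classes. For CTLPK we take only $k=0$. Condition (B3) says that (2) holds for these functions.

Take a colour-respecting sequence satisfying (B2) and (B3), and pair each relation with the span of its cylinder functions. Consecutive pairs satisfy conditions 1–3. They therefore lie above all the $\mathcal F_m^N$, and so above the $\mathcal F_m$.

Conversely, condition 2 shows that the space in $\mathcal F_m$ contains the cylinder functions of the limit relations. So those relations satisfy (B3), as well as (B2). Applying the previous paragraph to them shows that the space is exactly the span of their cylinder functions. Equality of two laws at time 0 is thus equation (2) on a basis of that space. ∎

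**Lemma 14.** *There is a fixed polynomial $q$ such that, on inputs of size $t$, we have $\mathcal F_0=\mathcal F_0^N$ for all $N\ge2^{q(t)}$.*

**Proof:** The supports $S_m$ are periodic from some $m_0$ with $n\le m_0\le n+2^n$, with a period $L_0\le2^n$. The splitting field of the characteristic polynomial of $P$ has degree at most $n!$. Since Euler's function satisfies $\varphi(k)\ge\sqrt{k/2}$, the number $\omega$ of roots of unity in this field is at most $2(n!)^2$. Put $L=L_0\omega$.

Let $G$ be the group generated by the $L$th powers of the nonzero eigenvalues. It is torsion-free: if $\mu$ lies in the splitting field and $\mu^L$ is a root of unity, then so is $\mu$, and hence $\mu^L=1$.

For $m\ge m_0$, each coordinate of $k\mapsto x_{m+kL}$ is a linear combination of sequences $k^a\mu^k$ with $\mu\in G$. These sequences are linearly independent, even on a tail of $\mathbb N$. Their span is therefore isomorphic to the group ring $\mathbb C[k][G]$. As $G$ is free abelian, this ring is an integral domain.

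For $m\ge m_0$, define $\Psi_m$ like $\Phi_m$, but require (2) for every $x_{m'}$ with $m'\ge m_0$ and $m'\equiv m\pmod L$. Then $\Phi_m\sqsubseteq\Psi_m$ pointwise, and $\Psi_m$ depends only on $m$ modulo $L$. The composite $\Psi=\Psi_{m_0}\cdots\Psi_{m_0+L-1}$ is monotone, so $\mathcal F^*=\Psi^{2n}(\mathbf 0)$ is a fixed point. Consequently,
$$\mathcal F^N_{m_0+kL}\sqsubseteq\mathcal F^*\qquad\text{for all }k\text{ and all }N\ge m_0+kL.\tag{3}$$

Computing $\mathcal F^*$ by refinement uses $T=2^{t^{O(1)}}$ tests. Each asks whether a quadratic form in $x_{m_0+kL+j}$, for some $j<2nL$, vanishes identically in $k$. Multiply together the tested sequences that do not vanish identically. The product is a nonzero sequence, because the ring is a domain.

The product has the form $f(x_{m_0}P^{kL})$, where $f$ is a polynomial of degree at most $2T$ in $n$ variables. The substitution $x\mapsto xP^L$ acts linearly on the space of such polynomials, which has dimension at most $(2T+1)^n$. By the Cayley–Hamilton theorem, the product is nonzero at some $k<(2T+1)^n$.

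Put $m=m_0+kL$ for this $k$. Every test in the computation of $\mathcal F_m^{m+2nL}$ then has the same outcome as the corresponding test in the computation of $\mathcal F^*$. So these two frames are equal. By (3) and monotonicity, $\mathcal F_m^N=\mathcal F^*$ for all $N\ge m+2nL$. Applying $\Phi_0\cdots\Phi_{m-1}$ shows that $\mathcal F_0^N$ is constant for these $N$. Finally, $m+2nL=2^{t^{O(1)}}$. ∎

Passing to residue classes in this way is standard for linear recurrences [7]. A decision procedure for the Skolem problem was announced in December 2026 (see the account in [18]). Lemma 14 does not use one, since it needs only a time at which certain recurrences are nonzero.

**Proof of Theorem 12:** *Upper bound.* For each choice of the $\simeq_i$, compute $\mathcal F_0^N$ backwards from $N=2^{q(t)}$ and test for acceptance. Only polynomially many numbers are stored at once, but they can have exponentially many bits.

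Let $D$ be a common denominator of the probabilities. Replace $P$ by $DP$ and $x_m$ by $D^{m+1}x_m$, which changes no test. Choose each basis greedily among the vectors $1_C$ and, for CTL\*KP, $1_C\cdot DPw$, where $C$ is a class and $w$ belongs to the previous basis. All entries are then integers at most $D^N$.

The computation makes exponentially many tests, each either an instance of (2) or a test of linear independence. Record each nonzero value of (2), and one nonzero maximal minor for each independent set. These are exponentially many integers with exponentially many bits each. So at most $B=2^{t^{O(1)}}$ primes divide any of them, for a computable bound $B$.

Modulo any other prime, all tests have their true outcomes. Run the computation modulo each of the first $2B+1$ primes and return the majority answer. The primes have polynomially many bits. The vector $x_m$ is recomputed when needed, and its support is computed separately from the transition graph. This uses polynomial space.

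*Lower bound.* A *periodic circuit* has finitely many gates, with cycles allowed. An input gate $g$ has a periodic set $T_g\subseteq\mathbb N$, with period $p_g$ given in unary, and is true at *level* $k$ when $k\in T_g$. An AND or OR gate has two children, and is true at level $k$ when both children, or at least one, are true at level $k+1$. We take the least solution. We may assume that the children of an AND gate are distinct.

It is PSPACE-hard to decide whether a given gate $g_0$ is true at level 0. To see this, take a unary alternating automaton with initial state $q_0$, and let $J$ be the product of the first $|Q|+1$ primes. Consider
$$y_q(k)=\big([J\mid k]\wedge\mathrm{Acc}(q,0)\big)\vee\big([J\nmid k]\wedge f_q(y(k+1))\big),\qquad y_*(k)=y_{q_0}(k+1)\vee y_*(k+1).$$
Then $y_q(k)=\mathrm{Acc}(q,-k\bmod J)$. Since $J>2^{|Q|}$, every vector $\mathrm{Acc}(\cdot,k)$ already occurs for some $k<J$. So $y_*(0)$ holds in the least solution exactly when the automaton is nonempty.

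The condition $J\mid k$ is a conjunction over the primes, and $J\nmid k$ is a disjunction. Write the right-hand sides with binary gates, padded so that all leaves have the same depth, and multiply the periods by that depth. This gives a periodic circuit of polynomial size.

From a periodic circuit we build one-agent models $M_0$ and $M_1$. Below, $g_1,g_2$ are the children of $g$, and $e,b,b_1,b_2,\varepsilon$ are bits.

- Each input gate $g$ has a deterministic cycle with positions modulo $2p_g$, all labelled $\mathit{clock}$.
- $M_c$ starts at a root. This moves uniformly to one of the states $[0,c]$, $[1,1\oplus c]$ and position 1 of each cycle.
- $[e,b]$ moves to $(g_0,b)$. It is labelled $\mathit{one}$ if $e=1$.
- For an OR gate, $(g,b)$ moves to $(g,b,b)$. For an AND gate, it moves to $(g,\varepsilon,b\oplus\varepsilon)$ with $\varepsilon$ uniform. For an input gate, it moves to a sink.
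- $(g,b_1,b_2)$ moves to $(g_1,b_1)$ or $(g_2,b_2)$ with equal probability.

The states $(g,b)$ are labelled $g$, and represent level $k$ at time $2k+2$. The agent observes the state, with one exception. For an input gate $g$ and $k\in T_g$, position $2k+2$ of its cycle gives the same observation as $(g,1)$. The two models have the same distribution at every time $m\ge2$.

Suppose $g$ is true at level $k$. By induction on the least fixed point, there is a CTLPK formula $\chi_{g,k}$ that holds at $(g,b)$ at time $2k+2$ exactly when $b=1$, whenever that state is reachable at that time.

- For an input gate, take $\Pr_1(\mathit{clock})>0$.
- For an OR gate with a true child $g_j$, take $EX\,EX(g_j\wedge\chi_{g_j,k+1})$.
- For an AND gate, take $EX\big(EX(g_1\wedge\chi_{g_1,k+1})\oplus EX(g_2\wedge\chi_{g_2,k+1})\big)$.

If $g_0$ is true at level 0, then $EX(\mathit{one}\wedge EX\chi_{g_0,0})$ holds in $M_0$ and fails in $M_1$.

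Suppose $g_0$ is false at level 0. At each time, identify the two copies of each state, and make the following further identifications.

- At time 1, identify $[e,0]$ with $[e,1]$.
- At time $2k+2$, identify $(g,0)$ with $(g,1)$ if $g$ is false at level $k$.
- At time $2k+3$, identify $(g,b_1,b_2)$ with $(g,b_1',b_2')$ if $b_j=b_j'$ for every child $g_j$ that is true at level $k+1$.

Related states have the same labels and the same probability of moving into each class. For a false OR gate, this holds because both children are false. For a false AND gate, at most one of the two bits matters, and that bit is uniform whatever $b$ is. The other cases are immediate. So the law of the class sequence from a state depends only on its class.

This gives (B3) wherever the agent knows the state. The only other states are $(g,1)$ for a true input gate and the matching cycle position. Each of these is related only to its own copy, and their probabilities agree in the two models. So (B3) holds for them too. Condition (B4) is (B3) at the roots. By Proposition 1, the models are CTL\*KP-equivalent. ∎

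The gates are again those of [1, 6]. The clock semantics supplies their time-dependent inputs, through the familiar device of cycles with prime periods. For the complexity of model checking knowledge without probability under this semantics, see [11].

## 5 Conclusion

Equivalence checking and model checking have different boundaries of decidability for these logics. For finite rational models, equivalence is decidable under the clock semantics, and under perfect recall with one agent. It becomes undecidable when a second agent with perfect recall reasons about the beliefs of the first. For CTLPK, that agent need not observe anything.

We have not treated the monadic second-order logic of [16], whose probability terms can also refer to the past. Our results also concern exact equality of probabilities, and do not determine the complexity of approximate notions of equivalence.
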